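# SHARP BOUNDS ON ACCELERATION BY THE DUAL VARIABLE FOR SPLIT PROBLEMS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dual-variable algorithm of Zhao, Zong, Muangchoo, Kumam and Cho has a parameter $\lambda\in(0,1]$, and $\lambda=1$ gives the CQ-algorithm. We determine how much can be gained by tuning $\lambda$ to a given problem. Both algorithms use the same constant step-size, and the dual variable starts at zero. We count the iterations needed, from the worst initial point, to reduce the distance to the solution set by a factor $\varepsilon$. For every consistent convex split feasibility problem, the speed-up is at most $\frac{1+\varepsilon}{2(1-\varepsilon)}\log\frac1\varepsilon$, up to a term that vanishes as the count grows. This constant is optimal for every $\varepsilon$ and every admissible step-size. For split common fixed point problems with firmly nonexpansive mappings, the count can instead drop to the order of its square root, and no further.

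**Keywords.** Split feasibility problem; Split common fixed point problem; CQ-algorithm; Dual variable; Iteration complexity.

**2020 Mathematics Subject Classification.** 47H09, 47J25, 65K05, 90C25.

## 1. INTRODUCTION

In 1994, Censor and Elfving [3] introduced the split feasibility problem (SFP). Let $H_1,H_2$ be real Hilbert spaces, $A:H_1\to H_2$ a nonzero bounded linear operator, and $C\subseteq H_1$, $Q\subseteq H_2$ nonempty closed convex sets. The SFP asks for a point
$$x^*\in C\quad\text{with}\quad Ax^*\in Q. \tag{1.1}$$
Censor and Segal [4] replaced the two sets by the fixed point sets of mappings $U:H_1\to H_1$ and $T:H_2\to H_2$. This gives the split common fixed point problem (SCFP): find
$$x^*\in F(U)\quad\text{with}\quad Ax^*\in F(T). \tag{1.2}$$
Their iteration is
$$x_{k+1}=U\big(x_k-\gamma A^*(I-T)Ax_k\big). \tag{1.3}$$
For $U=P_C$ and $T=P_Q$, it is the CQ-algorithm of Byrne [2].

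Zhao, Zong, Muangchoo, Kumam and Cho [16] adapted the primal-dual method of [6, 12] to (1.2). With a constant step-size, their algorithm reads
$$\begin{cases}
y_k=x_k-\gamma A^*(I-T)Ax_k,\\
v_{k+1}=(I-U)\big(y_k+(1-\lambda)v_k\big),\\
x_{k+1}=y_k-\lambda v_{k+1},
\end{cases} \tag{1.4}$$
where $0<\lambda\le1$. The choice $\lambda=1$ gives (1.3). They proved weak convergence, and they reported instances of the SFP on which a well-chosen $\lambda<1$ needs far fewer iterations than the CQ-algorithm. A step of (1.4) costs essentially the same as a step of (1.3), so the following question arises.

*If $\lambda$ is tuned perfectly to the problem at hand, how much faster than (1.3) can (1.4) be?*

The known rate theorems treat each algorithm separately. The CQ-algorithm converges linearly under regularity conditions [5, 15]. Li and Yan [11] proved linear convergence of the underlying primal-dual method under strong convexity assumptions. Equivalences between linear convergence and error bounds are studied in [7, 13, 14]. For general averaged iterations, passing from a rate to an error bound and back, as in [13], squares the iteration count. To our knowledge, no sharp comparison of (1.3) and (1.4) on the same problem has been given.

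Assume that the problem is consistent, $0<\gamma\|A\|^2<2$ and $v_0=0$. Let $K_\lambda(\varepsilon)$ be the number of steps that (1.4) needs, from the worst initial point, to reduce the distance to the solution set by the factor $\varepsilon\in(0,1)$ (Definition 2.2). Our main result is that, for every SFP and every $\lambda\in(0,1]$,
$$K_1(\varepsilon)\le\Phi(\varepsilon)K_\lambda(\varepsilon)+M\sqrt{K_\lambda(\varepsilon)},\qquad \Phi(\varepsilon)=\frac{1+\varepsilon}{2(1-\varepsilon)}\log\frac1\varepsilon, \tag{1.5}$$
where $M$ depends only on $\varepsilon$ and $\gamma\|A\|^2$. Moreover, $\Phi(\varepsilon)$ cannot be replaced by a smaller number. For example,
$$\Phi(1/2)\approx1.04,\qquad \Phi(10^{-1})\approx1.41,\qquad \Phi(10^{-8})\approx9.21.$$
For general firmly nonexpansive mappings the answer is different: $K_1(\varepsilon)=O(K_\lambda(\varepsilon)^2)$, and this order is attained in the plane for each fixed $\lambda<1$.

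Section 2 contains definitions and two lemmas. In Section 3, we prove (1.5) and a companion result for sublinear convergence. Section 4 shows that $\Phi(\varepsilon)$ is optimal. Section 5 treats firmly nonexpansive mappings and proximity operators.

## 2. PRELIMINARIES

We refer to [1] for the standard facts recalled in this section.

**Definition 2.1.** A mapping $T:H\to H$ is *firmly nonexpansive* if $\|Tx-Ty\|^2\le\langle Tx-Ty,x-y\rangle$ for all $x,y\in H$.

In this case $I-T$ is also firmly nonexpansive. Projections, proximity operators and resolvents of maximal monotone operators belong to this class.

Throughout, $U$ and $T$ are firmly nonexpansive and the solution set $\Gamma$ of (1.2) is nonempty. It is closed and convex, and we write $d(x)=\operatorname{dist}(x,\Gamma)$. We always take $0<\lambda\le1$ and $0<\varepsilon<1$, and we put
$$a=\gamma\|A\|^2\in(0,2),\qquad c=\frac4{2-a},\qquad L=\log\frac1\varepsilon,\qquad\theta=\frac{1-\varepsilon}{1+\varepsilon}.$$
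Thus $\Phi(\varepsilon)=L/(2\theta)$. The set $D$ of initial points is either $H_1$ or a closed ball of positive radius centered at a point of $\Gamma$.

**Definition 2.2.** Let $\{x_k\}$ be generated by (1.4) with $v_0=0$. The *iteration count* and the *worst-case error* are
$$K_\lambda(\varepsilon)=\sup_{x_0\in D}\ \inf\{k\ge1: d(x_k)\le\varepsilon d(x_0)\},\qquad \mathcal E_\lambda(k)=\sup_{x_0\in D}\ \min_{1\le j\le k}d(x_j).$$
The value $K_\lambda(\varepsilon)=\infty$ is allowed.

Replacing $A$ by $\sqrt\gamma A$ and $T$ by $\sqrt\gamma\,T(\cdot/\sqrt\gamma)$ changes neither $\Gamma$ nor the iterates. It also preserves the classes of projections and of proximity operators. Hence we assume in all proofs that $\gamma=1$ and $\|A\|^2=a$. Define
$$r(x)=(I-T)Ax,\qquad g(x)=A^*r(x),\qquad f(x)=\tfrac12\|r(x)\|^2.$$
Then $\|g(x)\|^2\le4f(x)$ and $\langle g(x)-g(x'),x-x'\rangle\ge\|r(x)-r(x')\|^2$. Consequently,
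$$\|(x-g(x))-(x'-g(x'))\|^2\le\|x-x'\|^2-(2-a)\|r(x)-r(x')\|^2. \tag{2.1}$$
If $T=P_Q$, then $g=\nabla f$, and this gradient is $a$-Lipschitz. We write $r_k,g_k,f_k,d_k$ for the values of $r,g,f,d$ at $x_k$.

The first lemma is the basic estimate of [6, 16]. We include its short proof.

**Lemma 2.1.** *For $y,v\in H_1$, put $v^+=(I-U)(y+(1-\lambda)v)$ and $x^+=y-\lambda v^+$. If $\Delta$ denotes the difference between the values belonging to two pairs $(y,v)$, then*
$$\|\Delta x^+\|^2+\lambda\|\Delta v^+\|^2\le\|\Delta y\|^2+\lambda(1-\lambda)\|\Delta v\|^2. \tag{2.2}$$

*Proof.* We have $\|\Delta v^+\|^2\le\langle\Delta v^+,\Delta y+(1-\lambda)\Delta v\rangle$. Expanding $\|\Delta y-\lambda\Delta v^+\|^2$ therefore gives
$$\|\Delta x^+\|^2\le\|\Delta y\|^2+2\lambda(1-\lambda)\langle\Delta v,\Delta v^+\rangle-(2\lambda-\lambda^2)\|\Delta v^+\|^2.$$
Now use $2\langle\Delta v,\Delta v^+\rangle\le\|\Delta v\|^2+\|\Delta v^+\|^2$. $\square$

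By (2.1) and (2.2), a step of (1.4) is nonexpansive for the norm
$$\|(x,v)\|_\lambda=\big(\|x\|^2+\lambda\|v\|^2\big)^{1/2}. \tag{2.3}$$
It fixes $(z,0)$ for every $z\in\Gamma$. For $\lambda=1$, the same two inequalities show that the iterates stay in $D$ and satisfy
$$d_{k+1}^2\le d_k^2-\frac8c f_k-\|v_{k+1}\|^2. \tag{2.4}$$

Linear convergence of the CQ-algorithm under an error bound is known [5, 15]. We need the following version, which has the correct leading constant.

**Lemma 2.2.** *Let $U=P_C$ and $T=P_Q$. Suppose that $\kappa>0$ and $d(p)^2\le\kappa f(p)$ for all $p\in C\cap D$. Then, with $\tau=(\kappa+c)/2$,*
$$K_1(\varepsilon)\le\tau L+\frac c2\sqrt\tau+2.$$

*Proof.* Let $\lambda=1$, $x_0\in D$ and $k\ge1$, so that $x_k\in C\cap D$. Put $\delta_k=x_k-x_{k+1}=g_k+v_{k+1}$ and $z=P_\Gamma x_k$. From (2.2) and $\langle g_k,x_k-z\rangle\ge2f_k$, we get
$$d_{k+1}^2\le\|x_k-g_k-z\|^2-\|\delta_k-g_k\|^2\le d_k^2-4f_k+2\langle g_k,\delta_k\rangle.$$
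Since $x_k\in C$ and $x_{k+1}=P_C(x_k-g_k)$, we have $\|\delta_k\|^2\le\langle g_k,\delta_k\rangle$. The descent lemma gives
$$f_{k+1}\le f_k-\langle g_k,\delta_k\rangle+\frac a2\|\delta_k\|^2\le f_k-\frac2c\langle g_k,\delta_k\rangle\le f_k.$$
Hence $V_k=d_k^2+cf_k$ satisfies $V_{k+1}\le V_k-4f_k$. As $V_k\le2\tau f_k$, it follows that $V_{k+1}\le e^{-2/\tau}V_k$.

By (2.4), $jf_j\le f_1+\dots+f_j\le cd_0^2/8$ for $j\ge1$. Thus $V_j\le(1+c^2/(8j))d_0^2$, and
$$d_{j+i}^2\le\exp\Big(\frac{c^2}{8j}-\frac{2i}\tau\Big)d_0^2\qquad(i\ge0).$$
For $j=\lceil c\sqrt\tau/4\rceil$ and $i=\lceil\tau L+c\sqrt\tau/4\rceil$, the right side is at most $\varepsilon^2d_0^2$. $\square$

## 3. COMPARISON THEOREMS FOR THE SFP

In this section, $U=P_C$ and $T=P_Q$.

**Theorem 3.1.** *There is a constant $M$, depending only on $a$ and $\varepsilon$, such that for every consistent SFP (1.1) and every $\lambda\in(0,1]$,*
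$$K_1(\varepsilon)\le\Phi(\varepsilon)K_\lambda(\varepsilon)+M\sqrt{K_\lambda(\varepsilon)}.$$

*Proof.* First, we bound the speed at which (1.4) can move away from a nearly feasible point. For $p\in C$, put $\hat p=p-\frac12g(p)$, so that $\|p-\hat p\|^2\le f(p)$. We claim that, for all $x_0\in H_1$ and $n\ge1$, with $v_0=0$,
$$\|x_n-\hat p\|^2\le\|x_0-\hat p\|^2+nf(p). \tag{3.1}$$
Note that this estimate does not involve $\lambda$.

The projection inequality $\langle r_k,P_QAx_k-P_QAp\rangle\ge0$ gives
$$\langle g_k,x_k-p\rangle\ge\langle r_k,r_k-r(p)\rangle.$$
Let $q(w)=2\|w\|^2-\|A^*w\|^2$. This is a nonnegative quadratic form on $H_2$, so it is convex. Applying (2.2) to the pairs $(y_k,v_k)$ and $(p,0)$, we obtain
$$\|x_{k+1}-p\|^2+\lambda\|v_{k+1}\|^2\le\|x_k-p\|^2+\lambda(1-\lambda)\|v_k\|^2-q(r_k)+2\langle r_k,r(p)\rangle. \tag{3.2}$$
Introduce the averages
$$\bar r=\frac1n\sum_{k=0}^{n-1}r_k,\qquad\bar v=\frac1n\sum_{k=1}^nv_k,\qquad m=\frac{x_0-x_n}n.$$
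By (1.4), $\lambda\bar v=m-A^*\bar r$. Summing (3.2), and using $v_0=0$ and Jensen's inequality, we get
$$\begin{aligned}
\frac{\|x_n-p\|^2-\|x_0-p\|^2}n
&\le2\langle\bar r,r(p)\rangle-\frac1n\sum_{k=0}^{n-1}\big(q(r_k)+\lambda^2\|v_{k+1}\|^2\big)\\
&\le2\langle\bar r,r(p)\rangle-q(\bar r)-\|m-A^*\bar r\|^2\\
&=-2\|\bar r\|^2+2\langle\bar r,r(p)+Am\rangle-\|m\|^2\\
&\le\tfrac12\|r(p)+Am\|^2-\|m\|^2\\
&\le f(p)+\langle g(p),m\rangle.
\end{aligned}$$
The last step uses $\|A\|^2\le2$. Since
$$\|x-\hat p\|^2=\|x-p\|^2+\langle g(p),x-p\rangle+\tfrac14\|g(p)\|^2,$$
this proves (3.1).

Next, we derive an error bound. We may assume that $K=K_\lambda(\varepsilon)<\infty$. Let $p\in C\cap D$, and put $\delta=d(p)$, $\sigma=\sqrt{f(p)}$ and $z=P_\Gamma p$. Then $z\in D$: if $D$ is a ball, the nonexpansive mapping $P_\Gamma$ fixes its center. Start (1.4) at
$$x_0=z+\frac{p-z}{1+\varepsilon}\in D.$$
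For some $n\le K$, we have $d(x_n)\le\varepsilon d(x_0)\le\varepsilon\delta/(1+\varepsilon)$. Therefore
$$\|x_0-\hat p\|\le\frac{\varepsilon\delta}{1+\varepsilon}+\sigma,\qquad
\|x_n-\hat p\|\ge\delta-d(x_n)-\sigma\ge\frac\delta{1+\varepsilon}-\sigma.$$
If $\sigma\le\delta/(1+\varepsilon)$, then (3.1) yields
$$K\sigma^2\ge\Big(\frac\delta{1+\varepsilon}-\sigma\Big)^2-\Big(\frac{\varepsilon\delta}{1+\varepsilon}+\sigma\Big)^2=\theta\delta^2-2\sigma\delta.$$
Otherwise $\theta\delta^2-2\sigma\delta\le0$. In both cases $\theta\delta^2-2\sigma\delta\le K\sigma^2$. Solving for $\delta$, we find
$$d(p)^2\le\kappa f(p)\quad(p\in C\cap D),\qquad\kappa=\frac{\big(1+\sqrt{1+\theta K}\big)^2}{\theta^2}. \tag{3.3}$$

Finally, we apply Lemma 2.2. Since $K\ge1$, we have $\tau=K/(2\theta)+O(\sqrt K)$, with a constant depending only on $a$ and $\varepsilon$. Hence $K_1(\varepsilon)\le LK/(2\theta)+O(\sqrt K)$, as required. $\square$

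If no error bound of the form (3.3) holds, then $K_\lambda(\varepsilon)=\infty$ for every $\lambda$. The next theorem is informative in this case too.

**Theorem 3.2.** *Consider a consistent SFP (1.1), let $D$ be a ball of radius $\varrho$ centered in $\Gamma$, and let $\lambda\in(0,1]$.*

(a) *If $\mathcal E_\lambda(K)\le\delta$, where $0<2\delta<\varrho$, then $\mathcal E_1(k)\le2\delta$ for all $k\ge1+6cK\log\frac\varrho{2\delta}$.*

(b) *If $\mathcal E_\lambda(k)=O(k^{-\beta})$ for some $\beta>0$, then $\mathcal E_1(k)=O(k^{-\beta})$.*

*Proof.* Let $p\in C\cap D$ and $K\ge1$. Using (3.1) with $x_0=p$, we get
$$d(p)-\mathcal E_\lambda(K)\le\max_{1\le n\le K}\|x_n-p\|\le\big(1+\sqrt{K+1}\big)\sqrt{f(p)}\le\sqrt{6Kf(p)}.$$
Thus $f(p)\ge d(p)^2/(24K)$ whenever $d(p)\ge2\mathcal E_\lambda(K)$. By (2.4), every CQ-sequence starting in $D$ satisfies, for $k\ge1$,
$$d_k\ge2\mathcal E_\lambda(K)\quad\Longrightarrow\quad d_{k+1}\le e^{-1/(6cK)}d_k. \tag{3.4}$$
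As $\{d_k\}$ is nonincreasing and $d_1\le\varrho$, this proves (a).

For (b), suppose that $\mathcal E_\lambda(K)\le M_0K^{-\beta}$ for all $K\ge1$. As long as $d_{k+1}>0$, put $u_k=d_k^{-1/\beta}$ and apply (3.4) with
$$K=\big\lceil(2M_0)^{1/\beta}u_k\big\rceil\le M_1u_k,\qquad M_1=(2M_0)^{1/\beta}+\varrho^{1/\beta}.$$
We obtain
$$u_{k+1}\ge u_k\exp\Big(\frac1{6c\beta M_1u_k}\Big)\ge u_k+\frac1{6c\beta M_1}.$$
Hence $d_{k+1}\le(6c\beta M_1/k)^\beta$, uniformly in $x_0\in D$. $\square$

**Remark 3.1.** The experiments in [16] include a run with 14 iterations against 177 for the CQ-algorithm. They use individual initial points, $v_0\ne0$ and a residual stopping rule. Theorems 3.1 and 3.2 concern the worst initial point of each problem and do not bound the ratio for an individual run.

## 4. SHARPNESS OF THE CONSTANT

**Theorem 4.1.** *Fix $a\in(0,2)$ and $\varepsilon\in(0,1)$. There is a sequence of finite-dimensional SFPs, each with $C$ a subspace, $Q=\{0\}$, $\Gamma=\{0\}$ and $\gamma\|A\|^2=a$, and there are corresponding parameters $\lambda\in(0,1)$, along which*
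$$K_\lambda(\varepsilon)\to\infty\qquad\text{and}\qquad\frac{K_1(\varepsilon)}{K_\lambda(\varepsilon)}\to\Phi(\varepsilon).$$

The idea is to make (1.4) simulate transport around a loop on which the amplitude is multiplied by about $\varepsilon$ once per turn. Shifts are also extremal in other inequalities for contractions; see [9, 10].

*Proof.* Fix $\theta'>\theta$. First, we construct a Euclidean space $X_+\oplus X_-$ and an operator
$$B=\begin{pmatrix}S&-Z^*\\ Z&R\end{pmatrix}$$
on it, with $S$ and $R$ symmetric and positive definite, such that
$$\|e^{-B}\|<\varepsilon\qquad\text{and}\qquad h<2\theta', \tag{4.1}$$
where $h$ is the smallest eigenvalue of $\Sigma=S+Z^*R^{-1}Z$.

Choose $\omega\in(0,\varepsilon)$ and $t>1$ with $t(1-\omega)/(1+\omega)<\theta'$. On $\mathbb R^N$, $N\ge2$, define
$$We_j=e_{j+1}\quad(j<N),\qquad We_N=\omega e_1,\qquad B=tN(I-W).$$
Then $\|W\|\le1$ and $W^N=\omega I$. The equality $\langle Wx,x\rangle=\|x\|^2$ forces $Wx=x$, and hence $x=0$. So $B+B^*$ is positive definite. The reflection $Je_j=e_{N+1-j}$ satisfies $JWJ=W^*$, and thus $JBJ=B^*$. With $X_\pm=\ker(J\mp I)$, the operator $B$ therefore has the required block form.

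Let $Y$ be a Poisson random variable with mean $tN$. Then $e^{-B}=\sum_{j\ge0}\mathbb P(Y=j)W^j$, and $\|W^j\|\le\omega$ for $j\ge N$. By Chebyshev's inequality,
$$\|e^{-B}\|\le\omega+\mathbb P(Y<N)\le\omega+\frac t{(t-1)^2N}.$$
Fix $N$ so large that the right side is less than $\varepsilon$.

The unit vector $u=N^{-1/2}(1,\dots,1)$ belongs to $X_+$, and $\langle W^ju,u\rangle=1-(1-\omega)j/N$ for $0\le j<N$. Since $(I-W)^{-1}=(1-\omega)^{-1}\sum_{j<N}W^j$, we obtain
$$\langle B^{-1}u,u\rangle=\frac{N-(1-\omega)(N-1)/2}{tN(1-\omega)}\ge\frac{1+\omega}{2t(1-\omega)}>\frac1{2\theta'}.$$
The upper left block of $B^{-1}$ is $\Sigma^{-1}$. This proves (4.1).

Next, we construct the SFP. Fix $\eta>0$ with $\eta\|R^{-1}\|<a$, so that $\nu=\|I-\eta R^{-1}\|<1$. For small $s>0$, put
$$G_s=\eta\begin{pmatrix}s^2\Sigma&sZ^*R^{-1}\\ sR^{-1}Z&R^{-1}\end{pmatrix},\qquad\lambda=\eta^2s^2.$$
The Schur complement of the lower right block is $\eta s^2S$, so $G_s$ is positive definite. Also $\|G_s\|<a$ for small $s$. Let
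$$H_1=H_2=X_+\oplus X_-\oplus\mathbb R,\qquad C=X_+\oplus\{0\}\oplus\mathbb R,\qquad Q=\{0\},$$
and take $A=G_s^{1/2}\oplus\sqrt a$ and $\gamma=1$. Then $\|A\|^2=a$ and $\Gamma=\{0\}$. The iteration is linear, so the counts do not depend on $D$.

If $x_0\in X_+$ is an eigenvector of $\Sigma$ for $h$, the CQ-iterates are $x_k=(1-\eta s^2h)^kx_0$. Hence, as $s\to0$,
$$K_1(\varepsilon)\ge(1-o(1))\frac L{\eta s^2h}. \tag{4.2}$$

Now consider (1.4) with $\|x_0\|\le1$ and $v_0=0$. The last coordinate of $x_k$ is multiplied by $1-a$ at each step. Denote the other two components by $\xi_k\in X_+$ and $\zeta_k\in X_-$. Since $v_k\in X_-$, we can set
$$w_k=\eta s\,v_k,\qquad\chi_k=(\xi_k,w_k),\qquad b_k=\zeta_k+s(Z\xi_k+Rw_k).$$
The $X_-$-component of $y_k$ is
$$y_k^-=(I-\eta R^{-1})b_k-s(Z\xi_k+Rw_k)+\eta s\,w_k.$$
Moreover, $\xi_{k+1}$ is the $X_+$-component of $y_k$, and
$$w_{k+1}=(1-\lambda)w_k+\eta s\,y_k^-,\qquad\zeta_{k+1}=y_k^--\eta s\,w_{k+1}.$$
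Substitution gives the exact relations
$$\begin{aligned}
\xi_{k+1}&=\xi_k-\eta s^2(S\xi_k-Z^*w_k)-\eta sZ^*R^{-1}b_k,\\
w_{k+1}&=w_k-\eta s^2(Z\xi_k+Rw_k)+\eta s(I-\eta R^{-1})b_k,\\
b_{k+1}&=(I-\eta R^{-1})b_k+sZ(\xi_{k+1}-\xi_k)+s(R-\eta I)(w_{k+1}-w_k).
\end{aligned} \tag{4.3}$$

In what follows, the implied constants are independent of $s$, $k$ and $x_0$. Nonexpansiveness in the norm (2.3) gives $\|x_k\|^2+\|w_k\|^2\le1$, so $b_k=O(1)$. The first two lines of (4.3) say that
$$\chi_{k+1}=(I-\eta s^2B)\chi_k+O(s\|b_k\|). \tag{4.4}$$
In particular, $\chi_{k+1}-\chi_k=O(s)$. The third line then gives $\|b_{k+1}\|\le\nu\|b_k\|+O(s^2)$, whence $\|b_k\|=O(\nu^k+s^2)$.

Let $n=\lceil1/(\eta s^2)\rceil$. Then $\sum_{k<n}\|b_k\|=O(1)$. Since $B+B^*$ is positive definite, $\|I-\eta s^2B\|\le1$ for small $s$. It follows from (4.4) that
$$\chi_n=(I-\eta s^2B)^n\chi_0+O(s)=e^{-B}\chi_0+o(1).$$
Furthermore, $\zeta_n=b_n+O(s)=o(1)$ and $(1-a)^n\to0$. Thus $\|x_n\|\le\|e^{-B}\|+o(1)$, uniformly for $\|x_0\|\le1$. By (4.1), $K_\lambda(\varepsilon)\le n$ for all small $s$.

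Finally, this bound and (4.2) give
$$\liminf_{s\to0}\frac{K_1(\varepsilon)}{K_\lambda(\varepsilon)}\ge\frac Lh>\frac L{2\theta'}.$$
Let $\theta'$ decrease to $\theta$, choosing $s$ sufficiently small each time. We obtain problems along which $K_1(\varepsilon)\to\infty$ and the lower limit of the ratio is at least $\Phi(\varepsilon)$. By Theorem 3.1, $K_\lambda(\varepsilon)\to\infty$ and the upper limit is at most $\Phi(\varepsilon)$. $\square$

**Remark 4.1.** Theorem 4.1 applies in particular to the step-size $\gamma=1.95/\|A\|^2$ used in [16]. The construction lets the dimension grow and takes $\lambda$ small. We do not claim that $\Phi(\varepsilon)$ is optimal in a fixed dimension or for a fixed $\lambda$.

## 5. COMPARISON THEOREMS FOR THE SCFP

Part (a) below uses a familiar argument: a nonexpansive iteration whose first step is short cannot travel far. Compare [13], and the lower bounds for relaxation times of Markov processes in [8]. Part (b) shows that the square lost in this argument reflects a real gain of the dual variable.

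**Theorem 5.1.** *Fix $a\in(0,2)$ and $\varepsilon\in(0,1)$.*

(a) *For every consistent SCFP (1.2) with $U$ and $T$ firmly nonexpansive, and every $\lambda\in(0,1]$,*
$$K_1(\varepsilon)\le\Big\lceil\frac{4cL}{(1-\varepsilon)^2}K_\lambda(\varepsilon)^2\Big\rceil.$$

(b) *For each $\lambda\in(0,1)$, there are $\mu>0$ and a family of such problems in $H_1=H_2=\mathbb R^2$, with $U$ and $T$ linear, along which $K_\lambda(\varepsilon)$ is finite, tends to infinity, and satisfies $K_1(\varepsilon)\ge\mu K_\lambda(\varepsilon)^2$.*

*Proof.* (a) Let $K=K_\lambda(\varepsilon)<\infty$, and start (1.4) at $(p,0)$ with $p\in D$. The vector $v_1=(I-U)(p-g(p))$ does not depend on $\lambda$. Since $c>2$, the length $\ell$ of the first step in the norm (2.3) satisfies
$$\ell^2=\|g(p)+\lambda v_1\|^2+\lambda\|v_1\|^2\le8f(p)+3\|v_1\|^2\le2c\Big(\frac8cf(p)+\|v_1\|^2\Big).$$
By nonexpansiveness, no later step is longer. Hence $(1-\varepsilon)d(p)\le K\ell$. By (2.4), the point $p^+=U(p-g(p))$, which lies in $D$, satisfies
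$$d(p^+)^2\le d(p)^2-\frac{\ell^2}{2c}\le\Big(1-\frac{(1-\varepsilon)^2}{2cK^2}\Big)d(p)^2.$$
Iterating this inequality proves (a).

(b) Take $A=\sqrt a\,I$ and $\gamma=1$. For small $s>0$, let
$$\Omega=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\quad\Pi=\begin{pmatrix}1&0\\0&0\end{pmatrix},\quad U=(I-s\Omega)^{-1},\quad T=\Big(I+\frac sa(\Omega+\Pi)\Big)^{-1}.$$
Both mappings are resolvents of monotone matrices, so they are firmly nonexpansive. We have $\Gamma=\{0\}$ and
$$I-U=-s\Omega+O(s^2),\qquad g=s(\Omega+\Pi)+O(s^2).$$

The matrix of (1.3) is $U(I-g)=I-s\Pi+O(s^2)$: the two rotations cancel to first order. For small $s$ its Gershgorin discs are disjoint, so it has a real eigenvalue $1+O(s^2)$. Therefore $K_1(\varepsilon)\ge\mu_1s^{-2}$ for some $\mu_1>0$ independent of $s$.

Now run (1.4) with $\|x_0\|\le1$ and $v_0=0$. By nonexpansiveness, $x_k$ and $v_k$ are bounded uniformly in $k$, $s$ and $x_0$. The formula for $v_{k+1}$ gives first $v_k=O(s)$, and then $v_{k+1}=-s\Omega x_k+O(s^2)$. Hence
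$$x_{k+1}=(I-sB)x_k+O(s^2),\qquad B=\Pi+(1-\lambda)\Omega.$$
The matrix $B$ has trace $1$ and determinant $(1-\lambda)^2>0$, so its eigenvalues have positive real parts. Choose $t>0$ with $\|e^{-tB}\|<\varepsilon$, and let $n=\lceil t/s\rceil$. Since $\|I-sB\|^k=O(1)$ for $k\le n$, we get $x_n=e^{-tB}x_0+O(s)$. Thus $K_\lambda(\varepsilon)\le\lceil t/s\rceil$ for small $s$. This gives the stated inequality, and $K_\lambda(\varepsilon)\to\infty$ follows from (a). $\square$

**Remark 5.1.** Theorem 5.1(a) covers all mappings allowed in [16, Theorem 3.1] when the step-size is constant. There $U$ is $\alpha_1$-averaged with $\alpha_1\le\frac12$, hence firmly nonexpansive. An $\alpha_2$-averaged $T$ can be replaced by the firmly nonexpansive mapping $I-(I-T)/(2\alpha_2)$, with $\gamma$ replaced by $2\alpha_2\gamma$.

The quadratic gain cannot occur for resolvents of subdifferentials.

**Theorem 5.2.** *Let $U=\operatorname{prox}_\varphi$ and $T=\operatorname{prox}_\psi$, where $\varphi$ and $\psi$ are proper, convex and lower semicontinuous. If $\Gamma\ne\emptyset$, then for every $\lambda\in(0,1]$,*
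$$K_1(\varepsilon)\le2\Big\lceil\frac{8cL}{(1-\varepsilon)^2}K_\lambda(\varepsilon)\Big\rceil.$$

*Proof.* Both functions have minimizers, so we may assume that $\min\varphi=\min\psi=0$. Put
$$\tilde f(x)=f(x)+\psi(TAx)+\varphi(x),\qquad u_k=y_k+(1-\lambda)v_k.$$
For $p\in\operatorname{dom}\varphi$, the subgradient inequalities give
$$\langle v_{k+1},Uu_k-p\rangle\ge\varphi(Uu_k)-\varphi(p),\qquad\langle r_k,TAx_k-TAp\rangle\ge\psi(TAx_k)-\psi(TAp).$$
The derivation of (3.2), including Lemma 2.1, used only that these two inner products are nonnegative. Hence (3.2) remains valid after adding
$$2\lambda\big(\varphi(p)-\varphi(Uu_k)\big)+2\big(\psi(TAp)-\psi(TAx_k)\big) \tag{5.1}$$
to its right side. It follows that (3.1) holds with $nf(p)$ replaced by $2n\tilde f(p)$. Let $K=K_\lambda(\varepsilon)<\infty$ and take $x_0=p\in D\cap\operatorname{dom}\varphi$. Then
$$(1-\varepsilon)^2d(p)^2\le\big(1+\sqrt{2K+1}\big)^2\tilde f(p)\le8K\tilde f(p). \tag{5.2}$$

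Now let $\lambda=1$, so that $Uu_k=x_{k+1}$. Using (3.2) with the term (5.1) and $p=P_\Gamma x_k$, we get
$$d_{k+1}^2\le d_k^2-2(2-a)f_k-2\psi(TAx_k)-2\varphi(x_{k+1}).$$
Add two consecutive inequalities, and use (5.2) and $d_{k+1}\ge d_{k+2}$. This yields
$$d_{k+2}^2\le d_k^2-(2-a)\tilde f(x_{k+1})\le d_k^2-\mu\,d_{k+2}^2,\qquad\mu=\frac{(1-\varepsilon)^2}{2cK}\le1.$$
Thus $d_{k+2}\le e^{-\mu/4}d_k$, and the assertion follows. $\square$
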